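# Sharp error conditions for a composite iterative algorithm for accretive and nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Zhao's composite forward–backward algorithm tolerates nonsummable errors. Let the space be uniformly convex with a dual having the Kadec–Klee property, and let the relaxation parameters stay away from 1 and have a divergent sum. Weak convergence then persists, almost surely, for errors made of a summable part, a telescoping part and a martingale part, where the last two are measured through the modulus of smoothness. In every uniformly convex and 2-uniformly smooth space of dimension at least two, our conditions on the sizes of the three parts are also necessary. We further obtain an exact criterion for independent centred errors in $\ell_q$, $1<q\le2$, under a moment condition. In Hilbert spaces of dimension at least two, with relaxations bounded away from 0 and 1, we characterize the deterministic errors that preserve weak convergence of the Mann iteration for every sequence of nonexpansive mappings.

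**Keywords:** Accretive operator, nonexpansive operator, modulus of smoothness, nonsummable errors, zero point.

**2020 MSC:** 47H06, 47H09, 47J25, 62L20.

## 1. Introduction and preliminaries

Let $A$ and $B$ be accretive operators and $T$ a nonexpansive mapping on a real Banach space $E$. To find a point of $(A+B)^{-1}(0)\cap\mathrm{Fix}(T)$, one may compose a forward–backward step with $T$ and then relax:

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nT(I+r_nB)^{-1}(x_n-r_nAx_n)+e_n,\qquad n\ge0. \tag{1.1}$$

Here $e_n$ is the error made in step $n$. Zhao [23, Theorem 2.1] proved weak convergence in uniformly convex and 2-uniformly smooth spaces when $e_n=0$, $B$ is m-accretive, $A$ is inverse strongly accretive, the steps $r_n$ lie in a suitable interval, and $\alpha_n=1-\lambda_n$ stays away from 0 and 1.

Since Rockafellar [21], the standard condition on errors has been $\sum\|e_n\|<\infty$. It is used in Banach spaces by Kim and Xu [11] for Mann's iteration and by López, Martín-Márquez, Wang and Xu [16] for forward–backward splitting; see [18] for a related scheme. General stability theorems for summable errors are given in [6, 14]. In Euclidean spaces, Atchadé, Fort and Moulines [1] allow cancellation between errors, through conditions that involve the iterates.

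For martingale errors in Hilbert spaces, square summability suffices by the Robbins–Siegmund argument [20]; see [7] for recent results. For Mann's iteration in an arbitrary finite-dimensional norm, Bravo and Cominetti [3] obtain almost sure convergence under noise of bounded variance when $\lambda_n\sim n^{-\theta}$ and $2/3<\theta\le1$.

We prove convergence of (1.1) under an error condition expressed through the modulus of smoothness (Theorem 2.1). The error-free case contains Zhao's theorem. In Zhao's setting, the condition admits all errors

$$e_n=u_n+(v_{n+1}-v_n)+\xi_n,\qquad \sum_n\mathbb E\big(\|u_n\|+\|v_n\|^2+\|\xi_n\|^2\big)<\infty,$$

where the terms are adapted and the $\xi_n$ are martingale differences. None of the three size conditions can be weakened in any space of that setting of dimension at least two (Theorem 2.6). Theorems 2.7 and 3.1 give exact criteria for individual error sequences, the first for independent errors in $\ell_q$ and the second for Hilbert spaces and mappings that may vary with $n$.

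For power-law relaxations and noise with bounded $p$th moments, in a $q$-uniformly smooth space as in Theorem 2.1 that has martingale type $p$, we obtain convergence for $\theta>p/(p+pq-q)$. Examples show that this bound is optimal, and in particular that the exponent $2/3$ of [3] cannot be lowered (Theorem 3.3).

Several ingredients are borrowed. Splitting noise into martingale and telescoping terms, and grouping steps into blocks of unit time, are standard in stochastic approximation [2, 12]. Shifted iterates are used in [17], the filtered errors (2.6) in [3], and comparison with restarted exact orbits in [6, 14]. Our treatment of exact orbits follows [5, 9, 19, 23]. The new step is the estimate (2.4): by relaxation, a telescoping error costs no more than a centred random error, and so contributes only to second order.

Throughout, $\dim E\ge2$, and $\{\lambda_n\}$ is a deterministic sequence with

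$$0<\lambda_n\le\bar\lambda<1,\qquad \sum_n\lambda_n=\infty. \tag{1.2}$$

The modulus of smoothness of $E$ is

$$\rho(t)=\sup\Big\{\tfrac12\big(\|x+ty\|+\|x-ty\|\big)-1:\ \|x\|=\|y\|=1\Big\},\qquad t\ge0.$$

(On the real line, our sufficient conditions remain valid with $\rho(t)=\sqrt{1+t^2}-1$.) The space is *$q$-uniformly smooth* if $\rho(t)\le ct^q$ for some constant $c$. We allow $q=1$, which is no restriction. A space has the *Kadec–Klee property* if $f_n\rightharpoonup f$ and $\|f_n\|\to\|f\|$ imply $f_n\to f$. The dual $E^*$ has this property when $E$ is uniformly smooth or finite-dimensional.

An operator $B\subset E\times E$ is *accretive* if $\|x-y\|\le\|x-y+t(x'-y')\|$ for all $x'\in Bx$, $y'\in By$ and $t>0$. It is *m-accretive* if, in addition, $I+tB$ is onto for every $t>0$. Its resolvents $(I+tB)^{-1}$ are then nonexpansive mappings on $E$.

Random vectors are strongly measurable, and $\mathbb E$ denotes the Bochner expectation.

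**Lemma 1.1** ([8], [15, Section 1.e]). *The function $\rho$ is convex and nondecreasing, and $\sqrt{1+t^2}-1\le\rho(t)\le t$. There is a constant $L\ge1$ such that $\rho(st)\le Ls^2\rho(t)$ for all $s\ge1$ and $t\ge0$.*

**Lemma 1.2** ([22]). *Let $E$ be uniformly convex and $R>0$. There is a continuous, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that*

$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)\varphi(\|x-y\|)$$

*whenever $\|x\|,\|y\|\le R$ and $t\in[0,1]$.*

**Lemma 1.3** ([4]). *Let $E$ be uniformly convex and $S:E\to E$ nonexpansive. If $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $Sy=y$.*

**Lemma 1.4** ([9]). *Let $E$ be uniformly convex and let $E^*$ have the Kadec–Klee property. Let $\{y_n\}$ be bounded. Suppose that $\lim_n\|ty_n+(1-t)\bar x-\hat x\|$ exists for all $t\in[0,1]$ and all weak cluster points $\bar x,\hat x$ of $\{y_n\}$. Then $\{y_n\}$ converges weakly.*

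**Lemma 1.5** ([10], [13, Chapter 6]). *Let $X_j$ be independent random vectors in a separable Banach space whose partial sums are almost surely bounded. If $q\ge1$ and $\mathbb E\sup_j\|X_j\|^q<\infty$, then $\mathbb E\sup_m\|\sum_{j<m}X_j\|^q<\infty$.*

We measure distances with the convex, 1-Lipschitz function

$$\Phi(x)=\sqrt{1+\|x\|^2}-1.$$

**Lemma 1.6.** *Let $\mathcal G$ be a $\sigma$-algebra and let $d,\xi$ be integrable random vectors in $E$. Suppose that $d$ is $\mathcal G$-measurable and $\mathbb E[\xi\mid\mathcal G]=0$. Then, with $C_0=2L+6$,*

$$\mathbb E[\Phi(d+\xi)\mid\mathcal G]\le\Phi(d)+C_0\,\mathbb E[\rho(\|\xi\|)\mid\mathcal G].$$

*Proof.* Jensen's inequality gives $\mathbb E[\Phi(d-\xi)\mid\mathcal G]\ge\Phi(d)$. It therefore suffices to prove that

$$D:=\Phi(x+y)+\Phi(x-y)-2\Phi(x)\le C_0\rho(\|y\|),\qquad x,y\in E.$$

Put $s=\|x\|$ and $t=\|y\|$. By Lemma 1.1, $\min\{t,t^2\}\le3\rho(t)$. If $t\ge1$, then $D\le2t\le6\rho(t)$.

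Let $t<1$. The function $\psi(s)=\sqrt{1+s^2}-1$ satisfies $0\le\psi'(s)\le\min\{1,s\}$ and $\psi''\le1$. Taylor's formula gives

$$D\le\psi'(s)\big(\|x+y\|+\|x-y\|-2s\big)+t^2\le2\min\{1,s\}\,s\rho(t/s)+3\rho(t),$$

where the first term is absent if $s=0$. For $s\ge1$, convexity gives $s\rho(t/s)\le\rho(t)$. For $0<s<1$, Lemma 1.1 gives $s^2\rho(t/s)\le L\rho(t)$. □

## 2. Main results

A *decomposition* of a sequence $\{e_n\}$ of random vectors is a representation

$$e_n=u_n+(v_{n+1}-v_n)+\xi_n \tag{2.1}$$

by integrable random vectors with the following property: for some filtration $\{\mathcal F_n\}$, the vector $v_n$ is $\mathcal F_n$-measurable, $u_n$ and $\xi_n$ are $\mathcal F_{n+1}$-measurable, and $\mathbb E[\xi_n\mid\mathcal F_n]=0$. We call $\{e_n\}$ *admissible* if it has a decomposition such that

$$v_n\to0\ \text{ almost surely},\qquad \sum_n\mathbb E\Big(\|u_n\|+\lambda_n\rho(\|v_n\|)+\rho(\|\xi_n\|)\Big)<\infty. \tag{2.2}$$

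Deterministic errors are included, with $\xi_n=0$.

**Theorem 2.1.** *Let $E$ be a uniformly convex Banach space whose dual has the Kadec–Klee property. Let $B$ be m-accretive, let $T:E\to E$ be nonexpansive, and let $A:E\to E$ be such that $I-\kappa A$ is nonexpansive for some $\kappa>0$. Assume that*

$$F=(A+B)^{-1}(0)\cap\mathrm{Fix}(T)\ne\emptyset.$$

*Let $\{r_n\}\subset[r,\bar r]\subset(0,\kappa)$, let $\{\lambda_n\}$ satisfy (1.2), and let $x_0\in E$. If $\{e_n\}$ is admissible, then almost surely the sequence (1.1) converges weakly to a point of $F$.*

Below, *data* means a deterministic choice of $A,B,T,\{r_n\},x_0$ satisfying these hypotheses.

The proof rests on a stability result that holds in every Banach space. Given nonexpansive mappings $S_n:E\to E$, an *exact orbit* is a sequence $\{y_n\}_{n\ge m}$, with any starting time $m$ and any starting point, such that $y_{n+1}=(1-\lambda_n)y_n+\lambda_nS_ny_n$.

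**Proposition 2.2.** *Let $E$ be a Banach space, $F\subset E$ a closed set, and $S_n:E\to E$ nonexpansive. Suppose that every exact orbit converges weakly to a point of $F$. If $x_0\in E$ and $\{e_n\}$ is admissible, then almost surely the sequence*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nS_nx_n+e_n \tag{2.3}$$

*converges weakly to a point of $F$. The same holds with norm convergence in both hypothesis and conclusion.*

*Proof.* Fix $m$. Let $\{y_n\}_{n\ge m}$ be the random exact orbit with $y_m=x_m-v_m$, and put $d_n=x_n-v_n-y_n$. Then $d_m=0$ and $d_{n+1}=d_n'+u_n+\xi_n$, where

$$d_n'=(1-\lambda_n)\Big(d_n-\frac{\lambda_n}{1-\lambda_n}v_n\Big)+\lambda_n(S_nx_n-S_ny_n).$$

We have $\|S_nx_n-S_ny_n\|\le\|d_n+v_n\|$. By induction, $d_n$ and $d_n'$ are integrable and $\mathcal F_n$-measurable. Since $\Phi$ is convex and increases with the norm,

$$\Phi(d_n')\le(1-\lambda_n)\Phi\Big(d_n-\frac{\lambda_n}{1-\lambda_n}v_n\Big)+\lambda_n\Phi(d_n+v_n).$$

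For fixed values of $d_n$ and $v_n$, the right side is the mean of $\Phi(d_n+\xi)$, where $\xi$ equals $v_n$ with probability $\lambda_n$ and $-\lambda_nv_n/(1-\lambda_n)$ with probability $1-\lambda_n$. This $\xi$ has mean zero. Moreover, by Lemma 1.1,

$$\rho\Big(\frac{\lambda_n\|v_n\|}{1-\lambda_n}\Big)\le\lambda_n\rho\Big(\frac{\|v_n\|}{1-\lambda_n}\Big)\le\frac{L\lambda_n}{(1-\lambda_n)^2}\rho(\|v_n\|).$$

Hence Lemma 1.6 yields the pathwise estimate

$$\Phi(d_n')\le\Phi(d_n)+C_1\lambda_n\rho(\|v_n\|),\qquad C_1=C_0\Big(1+\frac{L}{1-\bar\lambda}\Big). \tag{2.4}$$

Now use the Lipschitz property of $\Phi$ for $u_n$, and Lemma 1.6 for $\xi_n$. We obtain $\mathbb E[\Phi(d_{n+1})\mid\mathcal F_n]\le\Phi(d_n)+\gamma_n$, where

$$\gamma_n=C_1\lambda_n\rho(\|v_n\|)+\mathbb E\big[\|u_n\|+C_0\rho(\|\xi_n\|)\mid\mathcal F_n\big].$$

Let $\varepsilon>0$ and let $\nu$ be the first $n\ge m$ with $\|d_n\|>\varepsilon$. Since $\{\nu>n\}\in\mathcal F_n$, for $N>m$ we have

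$$\mathbb E\,\Phi(d_{\min\{\nu,N\}})=\sum_{n=m}^{N-1}\mathbb E\big[\mathbf 1_{\{\nu>n\}}\big(\Phi(d_{n+1})-\Phi(d_n)\big)\big]\le\sum_{n\ge m}\mathbb E\gamma_n.$$

Letting $N\to\infty$ gives

$$\mathbb P\Big(\sup_{n\ge m}\|d_n\|>\varepsilon\Big)\le\frac{\sum_{n\ge m}\mathbb E\gamma_n}{\sqrt{1+\varepsilon^2}-1}.$$

By (2.2), the right side tends to 0 as $m\to\infty$, and $v_n\to0$ almost surely. Thus, almost surely, for every $j\ge1$ there is an exact orbit $\{y_n^j\}$ with $\limsup_n\|x_n-y_n^j\|\le1/j$.

Fix such an outcome, and let $z_j\in F$ be the weak limit of $\{y_n^j\}$. Weak lower semicontinuity of the norm gives $\|z_i-z_j\|\le1/i+1/j$. So $z_j\to z\in F$, with $\|z_j-z\|\le1/j$. For $f\in E^*$ with $\|f\|\le1$, it follows that $\limsup_n|f(x_n-z)|\le2/j$ for all $j$. Hence $x_n\rightharpoonup z$. If the exact orbits converge in norm, the same bound holds for $\limsup_n\|x_n-z\|$. □

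*Proof of Theorem 2.1.* For $0<s<\kappa$, put $G_s=(I+sB)^{-1}(I-sA)$. This mapping is nonexpansive, because $I-sA$ is a convex combination of $I$ and $I-\kappa A$. Its fixed point set is $(A+B)^{-1}(0)$, so $F$ is closed. Put $S_n=TG_{r_n}$. By Proposition 2.2, it suffices to show that each exact orbit $\{y_n\}_{n\ge m}$ converges weakly to a point of $F$.

Fix $\bar x\in F$. The sequence $\|y_n-\bar x\|$ is nonincreasing. Take $R>\|y_m-\bar x\|$ and the corresponding $\varphi$ from Lemma 1.2. For a given $n$, write

$$a=y_n-\bar x,\qquad b=a-r_n(Ay_n-A\bar x),\qquad c=G_{r_n}y_n-\bar x.$$

With $t=r_n/\kappa$ and $b'=a-\kappa(Ay_n-A\bar x)$, we have $b=(1-t)a+tb'$, $\|b'\|\le\|a\|$ and $\|a-b'\|\ge\|a-b\|$. Thus

$$\|b\|^2\le\|a\|^2-t(1-t)\varphi(\|a-b\|).$$

The vector $(b-c)/r_n$ is the difference of an element of $BG_{r_n}y_n$ and the element $-A\bar x$ of $B\bar x$. Accretivity gives $\|c\|\le\|b\|$ and $\|c\|\le\|(b+c)/2\|$. Therefore

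$$\|c\|^2\le\|b\|^2-\tfrac14\varphi(\|b-c\|).$$

Let $\mu_n$ be the largest of $\|a-b\|$, $\|b-c\|$ and $\|y_n-S_ny_n\|$, and let $\eta=\min\{r(\kappa-\bar r)/\kappa^2,\,1/4,\,1-\bar\lambda\}$. Then

$$\begin{aligned}\|y_{n+1}-\bar x\|^2&\le(1-\lambda_n)\|a\|^2+\lambda_n\|c\|^2-\lambda_n(1-\lambda_n)\varphi(\|y_n-S_ny_n\|)\\&\le\|y_n-\bar x\|^2-\eta\lambda_n\varphi(\mu_n).\end{aligned} \tag{2.5}$$

Note that $\|y_n-G_{r_n}y_n\|\le2\mu_n$ and $\|y_n-Ty_n\|\le3\mu_n$. The identity

$$G_{r_n}y=(I+rB)^{-1}\Big(G_{r_n}y+\frac r{r_n}(y-G_{r_n}y)-rAy\Big)$$

shows that $\|G_ry-G_{r_n}y\|\le\|y-G_{r_n}y\|$. Hence

$$\beta_n:=\|y_n-Ty_n\|+\|y_n-G_ry_n\|\le7\mu_n.$$

By (2.5), $\sum\lambda_n\varphi(\beta_n/7)<\infty$, and so $\liminf\beta_n=0$. Also $|\beta_{n+1}-\beta_n|\le4\|y_{n+1}-y_n\|\le8R\lambda_n$. Each descent of $\beta_n$ from above $2\varepsilon$ to below $\varepsilon$ therefore contributes at least $\varepsilon\varphi(\varepsilon/7)/(8R)$ to the convergent series. It follows that $\beta_n\to0$. By Lemma 1.3, all weak cluster points of $\{y_n\}$ lie in $F$.

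Now let $\hat x\in F$ and $t\in(0,1)$, and put $z_n=ty_n+(1-t)\bar x$. For $k>n$, let $W$ be the composition of the steps from time $n$ to time $k$. It is nonexpansive, fixes $F$ pointwise, and maps $y_n$ to $y_k$. The vectors

$$g=\frac{Wz_n-\bar x}{t},\qquad g'=\frac{y_k-Wz_n}{1-t}$$

have norm at most $\|y_n-\bar x\|$, and $tg+(1-t)g'=y_k-\bar x$. Lemma 1.2 gives

$$t(1-t)\varphi(\|g-g'\|)\le\|y_n-\bar x\|^2-\|y_k-\bar x\|^2.$$

Hence $Wz_n-z_k=t(1-t)(g-g')$ tends to 0 as $n\to\infty$, uniformly in $k>n$. Since

$$\|z_k-\hat x\|\le\|z_n-\hat x\|+\|Wz_n-z_k\|,$$

the limit of $\|z_n-\hat x\|$ exists. It also exists for $t=0$ and $t=1$. Lemma 1.4 completes the proof. □

We record the result under the hypotheses of [23]. There, $A$ is *$\alpha$-inverse strongly accretive*, that is, $\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2$, where $J$ is the normalized duality mapping. The constant $K$ satisfies $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+K\|y\|^2$.

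**Corollary 2.3.** *Let $E$ be uniformly convex and 2-uniformly smooth with constant $K$. Let $A$ be $\alpha$-inverse strongly accretive, $B$ m-accretive and $T$ nonexpansive, with $F\ne\emptyset$. Assume (1.2) and $\{r_n\}\subset[r,\bar r]\subset(0,2\alpha/K)$. If the errors are deterministic, $\sum e_n$ converges in norm, and*

$$\sum_n\lambda_n\Big\|\sum_{j\ge n}e_j\Big\|^2<\infty,$$

*then (1.1) converges weakly to a point of $F$.*

*Proof.* The two inequalities preceding the corollary show that $I-(2\alpha/K)A$ is nonexpansive. Apply Theorem 2.1 with $u_n=\xi_n=0$ and $v_n=-\sum_{j\ge n}e_j$. □

For example, $e_n=(-1)^n(n+1)^{-\theta}g$, with $g\ne0$, is covered for $\theta>1/2$, whereas summability requires $\theta>1$.

For martingale errors, the telescoping term leads to a second condition. Define the *filtered errors* by

$$w_0=0,\qquad w_{n+1}=(1-\lambda_n)w_n+e_n. \tag{2.6}$$

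With $\pi_{m,n}=\prod_{m\le j<n}(1-\lambda_j)$, we have $w_n=\sum_{j<n}\pi_{j+1,n}e_j$.

**Theorem 2.4.** *Let $e_n$ be integrable and $\mathcal F_{n+1}$-measurable, with $\mathbb E[e_n\mid\mathcal F_n]=0$. If*

$$\sum_n\lambda_n\mathbb E\rho(\|w_n\|)<\infty,$$

*then $\{e_n\}$ is admissible. In particular, Theorem 2.1 applies to these errors.*

*Proof.* Choose $0=n_0<n_1<\cdots$ so that the blocks $I_k=[n_k,n_{k+1})$ satisfy $1\le\sum_{n\in I_k}\lambda_n\le2$. Put

$$M_k=\sum_{n\in I_k}e_n,\qquad \sigma_k=\sum_{n\in I_{k+1}}\lambda_n\mathbb E\rho(\|w_n\|).$$

Then $\sum\sigma_k<\infty$. Below, $C$ denotes constants depending only on $L$ and $\bar\lambda$.

Let $n_k\le m\le n_{k+1}$ and $n\in I_{k+1}$. Then $\mathbb E[w_n\mid\mathcal F_m]=\pi_{m,n}w_m$ and $\pi_{m,n}\ge\exp(-4/(1-\bar\lambda))$. Jensen's inequality and Lemma 1.1 give $\mathbb E\rho(\|w_m\|)\le C\,\mathbb E\rho(\|w_n\|)$. Averaging over $n\in I_{k+1}$ with weights $\lambda_n$, we obtain $\mathbb E\rho(\|w_m\|)\le C\sigma_k$. By (2.6),

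$$M_k=w_{n_{k+1}}-w_{n_k}+\sum_{m\in I_k}\lambda_mw_m.$$

The absolute values of the coefficients add up to at most 4. Convexity and Lemma 1.1 therefore give $\mathbb E\rho(\|M_k\|)\le C\sigma_k$.

We now charge the whole sum $M_k$ to the first step of its block. Put $u_n=0$, $\xi_{n_k}=M_k$, and $\xi_n=0$ at all other times. Put $v_0=0$, $\mathcal G_0=\mathcal F_0$, and

$$v_n=\sum_{n_k\le j<n}e_j-M_k,\qquad \mathcal G_n=\mathcal F_{n_{k+1}}\qquad(n_k<n\le n_{k+1}).$$

Then $v_{n_k}=0$ and $\mathcal G_{n_k}=\mathcal F_{n_k}$, so (2.1) is a decomposition for the filtration $\{\mathcal G_n\}$.

Within the $k$th block, $P_n=\sum_{n_k\le j<n}e_j$ is a martingale for $\{\mathcal F_n\}$ that ends at $M_k$. Thus $\rho(\|P_n\|)$ is a submartingale, and $\mathbb E\rho(\|v_n\|)\le C\sigma_k$ for $n\in I_k$. So the series in (2.2) converges. Finally, Doob's inequality gives

$$\mathbb P\Big(\max_{n_k\le n\le n_{k+1}}\|P_n\|\ge\varepsilon\Big)\le\frac{C\sigma_k}{\rho(\varepsilon)}.$$

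By the Borel–Cantelli lemma, $v_n\to0$ almost surely. □

We turn to necessity. In all the counterexamples for (1.1), we take $A=B=0$ and $x_0=0$.

**Lemma 2.5.** *Let $q\ge1$.*

(a) *Let $h\in E$ and $f\in E^*$ satisfy $\|h\|=\|f\|=f(h)=1$. The mapping $Tx=\|x\|h$ is nonexpansive and fixes 0, and the iterates (1.1) satisfy $x_n-w_n\in\mathbb Rh$. If $\{x_n\}$ and $\{\sum_{j<n}f(e_j)\}$ are bounded, then*

$$\sum_n\lambda_n\big(\|x_n\|^q-|f(x_n)|^q\big)<\infty.$$

(b) *Let $E$ be separable and let the $e_n$ be independent, with $\mathbb E\sup_n\|e_n\|^q<\infty$. If almost surely $\{w_n\}$ is bounded and $\sum\lambda_n\|w_n\|^q<\infty$, then $\sum\lambda_n\mathbb E\|w_n\|^q<\infty$.*

*Proof.* (a) The first assertions follow from the definitions. Applying $f$ to (1.1) gives

$$f(x_{n+1})=f(x_n)+\lambda_n\big(\|x_n\|-f(x_n)\big)+f(e_n).$$

So the series $\sum\lambda_n(\|x_n\|-f(x_n))$ of nonnegative terms converges. If $\|x_n\|\le R$, then $\|x_n\|^q-|f(x_n)|^q\le qR^{q-1}(\|x_n\|-f(x_n))$.

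(b) Consider the space of $E$-valued sequences with the norm $(\sum\lambda_n\|z_n\|^q)^{1/q}$. Let $X_j$ have $n$th entry $\pi_{j+1,n}e_j$ for $n>j$, and 0 otherwise. Since

$$\sum_{n\ge m}\lambda_n\pi_{m,n}^q\le\sum_{n\ge m}(\pi_{m,n}-\pi_{m,n+1})\le1,$$

we have $\|X_j\|\le\|e_j\|$. The $n$th entry of $\sum_{j<m}X_j$ is $w_n$ for $n<m$ and $\pi_{m,n}w_m$ for $n\ge m$. Hence

$$\sum_{n<m}\lambda_n\|w_n\|^q\le\Big\|\sum_{j<m}X_j\Big\|^q\le\sum_{n<m}\lambda_n\|w_n\|^q+\|w_m\|^q,$$

and Lemma 1.5 applies. □

**Theorem 2.6.** *Let $E$ be uniformly convex and 2-uniformly smooth, with $\dim E\ge2$. Assume (1.2), and let $a_n,b_n,c_n\ge0$. The following are equivalent.*

(i) *$b_n\to0$ and $\sum_n(a_n+\lambda_nb_n^2+c_n^2)<\infty$.*

(ii) *For all data, and all errors having a decomposition with $\|u_n\|\le a_n$, $\|v_n\|\le b_n$ and $\|\xi_n\|\le c_n$, the sequence (1.1) converges weakly almost surely.*

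*Proof.* Theorem 2.1 shows that (i) implies (ii).

Assume (ii). On a two-dimensional subspace $Y$, choose a Euclidean norm $|\cdot|$, scaled so that $|x|\le\|x\|$ on $Y$ and $|h|=\|h\|=1$ for some $h\in Y$. Let $f\in E^*$ be a norm-one extension of the inner product with $h$. Choose $g\in Y$ with $f(g)=0$ and $\|g\|=1$.

First take $T=I$, so that $x_n=\sum_{j<n}e_j$, and use one part of (2.1) at a time. The choice $u_n=a_ng$ gives $\sum a_n<\infty$. The choice $\xi_n=\pm c_ng$, with independent fair signs, gives $\sum c_n^2<\infty$. Taking $v_n=b_ng$ for $n$ of one parity and $v_n=0$ for the other, for each parity in turn, gives $b_n\to0$.

Next take $Tx=\|x\|h$ and $e_n=v_{n+1}-v_n$, where $v_0=0$ and $v_n=\pm b_ng$ for $n\ge1$. The vector $w_n-v_n=-\sum_{j<n}\lambda_jw_j$ is a multiple of $g$ determined by $v_0,\dots,v_{n-1}$. We can therefore choose the signs successively so that $\|w_n\|\ge b_n$ for $n\ge1$. Now $f(e_n)=0$ and $x_n=f(x_n)h+w_n$, whence

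$$\|x_n\|^2-f(x_n)^2\ge|w_n|^2\ge|g|^2b_n^2.$$

By (ii), $\{x_n\}$ is bounded. Lemma 2.5(a) gives $\sum\lambda_nb_n^2<\infty$. □

In $\ell_q$, the condition of Theorem 2.4 is exact for each individual sequence of independent centred errors that satisfies a moment condition.

**Theorem 2.7.** *Let $1<q\le2$, let $E=\ell_q$ or $E=\ell_q^d$ with $d\ge2$, and assume (1.2). Let the $e_n$ be independent, with mean zero and $\mathbb E\sup_n\|e_n\|^q<\infty$. Then (1.1) converges weakly almost surely for every choice of data if and only if*

$$\sum_n\lambda_n\mathbb E\|w_n\|^q<\infty.$$

*Proof.* Since $\rho(t)\le t^q/q$, sufficiency follows from Theorems 2.4 and 2.1.

Conversely, the choices $T=I$ and $T=0$ show that $\{\sum_{j<n}e_j\}$ and $\{w_n\}$ are almost surely bounded. For $i=1,2$, apply Lemma 2.5(a) with the $i$th unit vector and the $i$th coordinate functional. The vectors $x_n$ and $w_n$ differ only in coordinate $i$, so

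$$\sum_n\lambda_n\big(\|w_n\|^q-|w_n(i)|^q\big)<\infty\quad\text{almost surely}.$$

Adding the two series gives $\sum\lambda_n\|w_n\|^q<\infty$ almost surely. Lemma 2.5(b) finishes the proof. □

## 3. Applications

We begin with Hilbert spaces. If the nonexpansive mapping may change from step to step, the deterministic errors of Proposition 2.2 are the only ones that always preserve convergence.

**Theorem 3.1.** *Let $H$ be a real Hilbert space with $\dim H\ge2$, and let $\{\lambda_n\}\subset[\underline\lambda,\bar\lambda]\subset(0,1)$. For a deterministic sequence $\{e_n\}\subset H$, the following are equivalent.*

(i) *$e_n=u_n+v_{n+1}-v_n$ for some sequences with $\sum(\|u_n\|+\|v_n\|^2)<\infty$.*

(ii) *For every sequence of nonexpansive mappings $S_n:H\to H$ whose exact orbits all converge weakly, every sequence (2.3) converges weakly.*

*If* (i) *fails, the $S_n$ can be chosen so that every exact orbit tends to 0 in norm, while the sequence (2.3) with $x_0=0$ is unbounded.*

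*Proof.* Proposition 2.2 shows that (i) implies (ii). It remains to prove the last assertion.

Write $H=H_1\oplus H_2$ with nonzero orthogonal summands. If (i) fails, it fails for one of the two components, say for $\{Pe_n\}$, where $P$ is the projection onto $H_1$. Fix a unit vector $h\in H_2$.

Let $Z_m$ be the space of finitely supported sequences $g=\{g_n\}_{n\ge0}\subset H_1$ with $g_n=0$ for $n\le m$. Put

$$|g|=\max\Big\{\sup_n\|g_n\|,\ \Big(\sum_n\|g_{n+1}-g_n\|^2\Big)^{1/2}\Big\},\qquad \Lambda(g)=\sum_n\langle e_n,g_{n+1}\rangle.$$

We claim that $\Lambda$ is unbounded on the unit ball of every $Z_m$. The map $g\mapsto(\{g_{n+1}\},\{g_{n+1}-g_n\})$ embeds $Z_m$ isometrically in $c_0(H_1)\oplus_\infty\ell_2(H_1)$. If $\Lambda$ were bounded, the Hahn–Banach theorem would give $u\in\ell_1(H_1)$ and $v\in\ell_2(H_1)$ with

$$\Lambda(g)=\sum_n\langle u_n,g_{n+1}\rangle-\sum_n\langle v_n,g_{n+1}-g_n\rangle,\qquad g\in Z_m.$$

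Then $Pe_n=u_n+v_{n+1}-v_n$ for $n\ge m$. Changing finitely many $u_n$ would give (i) for $\{Pe_n\}$. This contradiction proves the claim.

Suppose that $S_0,\dots,S_{m-1}$, and hence $x_m$, have been defined. Take $g\in Z_m$ with $|g|\le1$, and take $N>m$ beyond its support. Put $Q=1/\underline\lambda$, $\delta_n=\|g_{n+1}-g_n\|$, and

$$t_n=\Big((1+Q)^2+1-\|g_n\|^2+2Q\sum_{j<n}\delta_j^2\Big)^{1/2}.$$

Then $t_n\ge1+Q$ and $|t_{n+1}^2-t_n^2|\le2(1+Q)\delta_n$, so $|t_{n+1}-t_n|\le\delta_n$. Choose $\sigma\in\{-1,1\}$ with $\sigma\sum_{m\le n<N}t_{n+1}\langle e_n,h\rangle\ge0$, and put $f_n=g_n+\sigma t_nh$. Then $0<\|f_n\|\le2+Q$ and

$$\|f_{n+1}\|^2-\|f_n\|^2=2Q\delta_n^2\ge Q\|f_{n+1}-f_n\|^2.$$

Since $\lambda_nQ\ge1$, it follows that

$$\begin{aligned}\|f_n-(1-\lambda_n)f_{n+1}\|^2&=\lambda_n^2\|f_{n+1}\|^2-\lambda_n\big(\|f_{n+1}\|^2-\|f_n\|^2\big)+(1-\lambda_n)\|f_{n+1}-f_n\|^2\\&\le\lambda_n^2\|f_{n+1}\|^2.\end{aligned}$$

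For $m\le n<N$, define the nonexpansive mapping $S_nx=\|x\|f_{n+1}/\|f_{n+1}\|$. The last inequality gives

$$\begin{aligned}\langle x_{n+1},f_{n+1}\rangle&=(1-\lambda_n)\langle x_n,f_{n+1}\rangle+\lambda_n\|x_n\|\|f_{n+1}\|+\langle e_n,f_{n+1}\rangle\\&\ge\langle x_n,f_n\rangle+\langle e_n,f_{n+1}\rangle.\end{aligned}$$

Summing over $m\le n<N$, we obtain $\|x_N\|\ge\Lambda(g)/(2+Q)-\|x_m\|$. By the claim, we can choose $g$ so that $\|x_N\|\ge m$. Put $S_N=0$ and repeat the construction from time $N+1$.

The resulting sequence $\{x_n\}$ is unbounded. Every $S_n$ fixes 0, so the norm is nonincreasing along each exact orbit. At the infinitely many times with $S_n=0$, it is multiplied by at most $1-\underline\lambda$. Hence every exact orbit tends to 0. □

Combining the summable and telescoping parts gives the critical decay rate for orthogonal errors, now with a fixed mapping $T$.

**Theorem 3.2.** *Let $E$ be a Hilbert space and assume (1.2). Let the $e_n$ be deterministic and pairwise orthogonal, with $\|e_n\|\le(n+1)^{-\theta}$. If $\theta>3/4$, then for all data the sequence (1.1) converges weakly to a point of $F$. If $0<\theta<3/4$, it can be unbounded, even with $\lambda_n=1/2$, $A=B=0$ and $T$ a linear isometry of $\ell_2$.*

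*Proof.* For $k^2\le n<(k+1)^2$, put $v_n=\sum_{k^2\le j<n}e_j$. At the last index of this block, let $u_n$ be the sum of the errors in the block, and put $u_n=0$ elsewhere. Then $e_n=u_n+v_{n+1}-v_n$. By orthogonality, $\|u_n\|$ and $\|v_n\|$ are $O(k^{1/2-2\theta})$ on the $k$th block. For $\theta>3/4$, both $\sum_{k\ge1} k^{1/2-2\theta}$ and $\sum_{k\ge1} k^{2-4\theta}$ converge, and Theorem 2.1 applies.

Now let $\{h_j\}_{j\ge0}$ be the unit vector basis of $\ell_2$. Take $Th_j=h_{j+2}$, $e_n=(n+1)^{-\theta}h_n$ and $V=(I+T)/2$. Then

$$x_N=\sum_{n<N}(n+1)^{-\theta}V^{N-1-n}h_n.$$

The coordinates of $V^kh_n$ form a probability distribution with mean $n+k$ and variance $k$. By Chebyshev's inequality, each $V^{N-1-n}h_n$ puts mass at least $3/4$ on the indices within distance $2\sqrt N$ of $N-1$. There are at most $5\sqrt N$ such indices. The Cauchy–Schwarz inequality gives

$$\|x_N\|\ge\tfrac34N^{1-\theta}(5\sqrt N)^{-1/2},$$

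which tends to infinity for $\theta<3/4$. □

We do not decide the endpoint $\theta=3/4$ for a fixed $T$.

Finally, suppose that the composite operator is evaluated with noise $\zeta_n$, so that $e_n=\lambda_n\zeta_n$. A space has *martingale type $p$* if $\mathbb E\|\sum_j\xi_j\|^p\le C\sum_j\mathbb E\|\xi_j\|^p$ for all finite martingale difference sequences, with a fixed constant $C$. This property is unchanged by equivalent renorming. The space $\ell_p$, $1<p\le2$, has martingale type $p$, and finite-dimensional spaces have martingale type 2.

**Theorem 3.3.** *Let $1\le q\le p\le2$ with $p>1$. Let $\lambda_n=(n+2)^{-\theta}$ with $0<\theta\le1$, and put*

$$\theta^*=\frac{p}{p+pq-q}.$$

(a) *Let $E$ be as in Theorem 2.1, $q$-uniformly smooth and of martingale type $p$. Let $e_n=\lambda_n\zeta_n$, where the $\zeta_n$ are martingale differences with $\sup_n\mathbb E\|\zeta_n\|^p<\infty$. If $\theta>\theta^*$, then for every choice of data, (1.1) almost surely converges weakly to a point of $F$.*

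(b) *If $\theta\le\theta^*$, this conclusion fails for suitable data and bounded, independent, centred $\zeta_n$ in each of the following spaces, all of which satisfy the geometric hypotheses of* (a):

- *$\mathbb R\oplus_q\ell_p$, when $q>1$;*
- *the plane $\ell_q^2$, when $q>1$ and $p=2$, so that $\theta^*=2/(2+q)$;*
- *the plane with the norm $\|(s,t)\|=\sqrt{s^2+t^2}+|t|$, when $q=1$ and $p=2$, so that $\theta^*=2/3$.*

*Proof.* Put $\tau_n=\sum_{j<n}\pi_{j+1,n}^p\lambda_j^p$. We first show that

$$\frac{\lambda_0}{p}\,\lambda_n^{p-1}\le\tau_n\le\lambda_{n-1}^{p-1},\qquad n\ge1. \tag{3.1}$$

Since $1/\lambda_n-1/\lambda_{n-1}\le1$, we have $(1-\lambda_n)\lambda_{n-1}\le\lambda_n$. The upper bound holds for $n=1$, and it follows by induction from

$$\tau_{n+1}=(1-\lambda_n)^p\tau_n+\lambda_n^p\le(1-\lambda_n)\lambda_n^{p-1}+\lambda_n^p=\lambda_n^{p-1}.$$

For the lower bound, use $\lambda_j\ge\lambda_n$ and $p\lambda_j\pi_{j+1,n}^p\ge\pi_{j+1,n}^p-\pi_{j,n}^p$. Summing over $j<n$ gives $p\tau_n\ge\lambda_n^{p-1}(1-\pi_{0,n}^p)\ge\lambda_0\lambda_n^{p-1}$.

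By (3.1),

$$\sum_n\lambda_n\tau_n^{q/p}<\infty\quad\Longleftrightarrow\quad\theta>\theta^*. \tag{3.2}$$

(a) Smoothness and martingale type give $\mathbb E\rho(\|w_n\|)\le c(\mathbb E\|w_n\|^p)^{q/p}\le C\tau_n^{q/p}$. Apply (3.2) and Theorems 2.4 and 2.1.

(b) The space $\mathbb R\oplus_q\ell_p$ is uniformly convex and isomorphic to $\ell_p$. The inequality $\|x+y\|^p+\|x-y\|^p\le2(\|x\|^p+\|y\|^p)$ holds in $\ell_p$ and implies the same inequality with exponent $q\le p$. The latter passes to the $q$-sum, which is therefore $q$-uniformly smooth. The two planes are strictly convex, hence uniformly convex, and are $q$-uniformly smooth for the stated $q$.

In each space, take $h=(1,0)$, let $f$ be the first coordinate, and put $Tx=\|x\|h$. Let $\varepsilon_n$ be independent fair signs. We choose the noise below and show that almost sure weak convergence forces $\theta>\theta^*$.

In $\mathbb R\oplus_q\ell_p$, take $\zeta_n=(0,\varepsilon_nh_n)$, where $\{h_n\}$ is the unit vector basis of $\ell_p$. Then $f(e_n)=0$ and $\|x_n\|^q-|f(x_n)|^q=\tau_n^{q/p}$. Lemma 2.5(a) and (3.2) give $\theta>\theta^*$.

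In the two planes, take $\zeta_n=(0,\varepsilon_n)$. Then $x_n$ and $w_n$ have the same second coordinate, so $\{w_n\}$ is bounded whenever $\{x_n\}$ is, and

$$\|x_n\|^q-|f(x_n)|^q\ge\tfrac12\|w_n\|^q.$$

Both parts of Lemma 2.5 now give $\sum\lambda_n\mathbb E\|w_n\|^q<\infty$. By Khintchine's inequality, $\mathbb E\|w_n\|^q\ge c\,\tau_n^{q/2}$ for some $c>0$. Again (3.2) gives $\theta>\theta^*$. □
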